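# CrowdSchur: Optimal Gap-Free Eigenvalue Computation Without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-Schur problem asks for the $k$ leading eigenvalues of a square matrix $A$ and an orthonormal basis of their invariant subspace. For positive semidefinite matrices, block Krylov [14] and LazySVD [1] have running times that do not depend on eigenvalue gaps. For nonsymmetric matrices, the known guarantees of iterative methods depend on gaps and on the conditioning of the eigenvectors, and standard methods can fail.

We remove both dependences. For *every* $n\times n$ matrix with $\|A\|\le1$, our algorithm returns an exact $k$-Schur decomposition of a matrix within distance $\varepsilon$ of $A$, using $O(k\log(n/\varepsilon)/\varepsilon)$ matrix-vector products. "Leading" may mean largest modulus or largest real part. We also prove that $\Omega(k\log n/\varepsilon)$ products are necessary once $n\ge\mathsf{poly}(k/\varepsilon)$, even if products with $A^*$ are allowed. In this regime the matrix-vector complexity of the problem is therefore determined up to a constant.

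## 1 Introduction

Every $A\in\mathbb C^{n\times n}$ is unitarily similar to an upper triangular matrix, with its eigenvalues on the diagonal in any prescribed order. This is the Schur decomposition. Applications usually need only its first few columns: the eigenvalues of largest modulus govern Markov chains and linear iterations, and the rightmost ones govern the stability of differential equations.

To treat these orderings together, fix a nonempty closed subset $\mathcal U$ of the unit circle and define the *score*
$$\varphi(z)=\max_{u\in\mathcal U}\operatorname{Re}(\bar uz).$$
The full circle gives $|z|$, the set $\{1\}$ gives $\operatorname{Re}z$, and $\{\pm \mathrm i\}$ gives $|\operatorname{Im}z|$. We list the eigenvalues $\lambda_1(A),\dots,\lambda_n(A)$, with multiplicity, by decreasing score.

A pair $(Q,T)$ is a ***$k$-Schur decomposition*** of $A$ if $Q\in\mathbb C^{n\times k}$ has orthonormal columns, $T$ is upper triangular, $AQ=QT$, and $T_{ii}=\lambda_i(A)$ for some way of breaking ties. Eigenvalues of nonsymmetric matrices can be extremely sensitive, so accuracy is measured, as usual, by backward error. We normalize $\|A\|\le1$ and call $(Q,T)$ ***$\varepsilon$-approximate*** if it is a $k$-Schur decomposition of some $\widetilde A$ with $\|\widetilde A-A\|\le\varepsilon$. This requires more than a small residual $AQ-QT$: none of the other $n-k$ eigenvalues of $\widetilde A$ may outscore a reported one.

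Three lines of work bear on this problem; see Table 1.

The *first* is the classical theory of subspace iteration and Arnoldi's method [3, 16, 20]. Its bounds need a separation between the wanted and unwanted eigenvalues, and they involve eigenvector condition numbers or pseudospectra. Without such assumptions, Arnoldi's Ritz values can behave arbitrarily until the last step [9], and the standard restarted method can discard the wanted eigenvector even in exact arithmetic [11].

The *second* is the ***gap-free*** theory for positive semidefinite (PSD) matrices. Musco and Musco [14] showed that $\widetilde O(k/\sqrt\varepsilon)$ products suffice whatever the gaps are. Allen-Zhu and Li [1] reached the same count with LazySVD, which deflates one approximate eigenvector at a time. Both proofs use the variational description of eigenvalues, which is unavailable without symmetry.

The *third* is ***random regularization***. Banks et al. [2] showed that a small Gaussian perturbation gives any matrix polynomially conditioned eigenvectors, and used this to diagonalize dense matrices. Shah, Srivastava and Zeng [17] extended regularization to sparse perturbations. The power method then estimates the spectral radius of the perturbed matrix in $\widetilde O(1/\varepsilon)$ products. But the gaps created in this way may be as small as $1/\mathsf{poly}(n)$, so the classical bounds still give no fast way to find an invariant subspace.

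| Method | Input | Output | Products | Gap-free? |
|---|---|---|---|---|
| dense algorithm [2] | any | all eigenpairs | $n$ | yes |
| subspace iteration | diagonalizable | top $k$ by modulus | $O\big(\frac{k\log(n\kappa_V/\varepsilon)}{\mathsf{gap}}\big)$ | no |
| block Krylov [14], LazySVD [1] | PSD | top $k$ Rayleigh quotients and vectors | $\widetilde O(k/\sqrt\varepsilon)$ | yes |
| power method with [17] | any | spectral radius only | $\widetilde O(1/\varepsilon)$ | yes |
| **Corollary 4.3** | any | $k$-Schur | $O(k\log(n/\varepsilon)/\varepsilon)$ | yes |
| **Theorem 5.1** | any | $k$-Schur | $\Omega(k\log n/\varepsilon)$ | lower bound |

Table 1: Here $\mathsf{gap}=1-|\lambda_{k+1}|/|\lambda_k|$, and $\kappa_V$ is the condition number of an eigenvector matrix.

### 1.1 Our Results and Their Optimality

Our algorithm, `CrowdSchur`, rests on a dichotomy:

> *A leading eigenvalue can either be computed to high precision from a short block Krylov sequence, or it lies in a small disc crowded with other eigenvalues. A crowd can be deflated without telling its members apart.*

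It gives the following results, which to our knowledge are the first gap-free guarantees for nonsymmetric $k$-Schur that use a sublinear number of products.

- Every matrix, diagonalizable or not, has an $\varepsilon$-approximate $k$-Schur decomposition computable with $O(k\log(n/\varepsilon)/\varepsilon)$ products with $A$ and none with $A^*$. The time is $\widetilde O(k\,\mathsf{nnz}(A)/\varepsilon+n\,\mathsf{poly}(k/\varepsilon))$.
- The reported eigenvalues are more reliable than backward error $\varepsilon$ alone would imply. They are $\varepsilon$-close to true eigenvalues at a cost logarithmic in $\kappa_V$ (Corollary 4.4). With no assumption on $A$, they can be made not to underestimate its spectral radius or spectral abscissa (Corollary 4.5).
- The number of products is optimal in $k$, $\varepsilon$ and $\log n$ simultaneously. In particular, the accelerated rate $1/\sqrt\varepsilon$ does not extend to nonsymmetric matrices.

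Like [1, 14], we work in exact arithmetic. We do not analyze rounding errors or optimize constants.

**Other Related Work.** Polynomial filtering and locking of converged vectors are standard in eigensolvers [20]. The failure modes of Rayleigh–Ritz extraction are studied in [13], and random test spaces appear in [12, 18]. Our cluster lemma adapts the stability argument for balanced truncation in control theory [15]. Colbrook [6] studies deterministic regularization. Simchowitz, El Alaoui and Recht [19] proved the symmetric lower bound $\Omega(k\log n/\sqrt{\mathsf{gap}})$. Further matrix-vector lower bounds appear in [4, 5, 8, 22], and we borrow the Gaussian conditioning technique of [4, 19].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_i$ for the $i$-th largest singular value, $X^+$ for the pseudoinverse, and $\operatorname{orth}(X)$ for an orthonormal basis of the range of $X$. The *compression* of $M$ to a subspace with orthonormal basis $S$ is $S^*MS$. Unless stated otherwise, a Gaussian matrix has independent standard complex Gaussian entries. Small dense SVD, eigenvalue and Schur problems are solved exactly at their customary cubic cost. We assume $n\ge3k$, since otherwise $3k$ products reveal $A$.

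Let $u(z)\in\mathcal U$ attain the maximum in $\varphi(z)$; we assume that it can be evaluated in constant time. The score is 1-Lipschitz, and
$$\operatorname{Re}\big(\overline{u(\theta)}(z-\theta)\big)\le\varphi(z)-\varphi(\theta),\qquad \varphi(z+t\,u(z))=\varphi(z)+t\quad(t\ge0).\tag{2.1}$$

Call $M$ *$\kappa$-separated* if $M=V\Lambda V^{-1}$, where $\|V\|\le\kappa$, $\|V^{-1}\|\le1$, and $\Lambda$ is diagonal with entries at mutual distance at least $1/\kappa$.

**Theorem 2.1** (regularization [2])**.** *Let $\|A\|\le1$ and $\gamma\in(0,1/2)$, and let $G$ have independent complex Gaussian entries of variance $1/n$. With probability $1-O(1/n)$, we have $\|G\|\le4$, the matrix $A+\gamma G$ has an eigenvector matrix of condition number at most $n^2/\gamma$, and its eigenvalues are at mutual distance at least $\gamma^4/n^5$.*

**Parameters.** Given $\varepsilon\in(0,1)$ and $\eta\in(0,\varepsilon/10]$, set
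$$\Delta=\frac{\varepsilon}{10},\qquad\delta=\frac{\Delta}{2048},\qquad\kappa=\Big(\frac{4n}{\eta}\Big)^5,\qquad\xi=\kappa^{-C_0},\qquad L=\lceil3\log_2(1/\xi)\rceil .$$
Then $\kappa\ge\max\{n,1/\delta\}$. By Theorem 2.1, with probability $1-O(1/n)$ the matrix $M=A+\frac\eta4G$ is $\kappa$-separated and $\|M-A\|\le\eta$.

We write $a\lesssim b$ if $a\le\kappa^{c}b$ for an absolute constant $c$ that does not depend on $C_0$. The absolute constant $C_0$ is chosen last and is sufficiently large. For example, $a\lesssim\xi^2$ then implies $a\le\xi$.

**Fact 2.2.** *Let $\Gamma$ be an $n'\times b$ Gaussian matrix and $W$ a fixed $r\times n'$ matrix, with $r\le b\le n'\le\kappa$. With probability at least $1-2\kappa^{-2}$, we have $\|\Gamma\|\le\kappa^2$ and $\sigma_r(W\Gamma)\ge\kappa^{-2}\sigma_r(W)$.*

The first bound is Markov's inequality for $\|\Gamma\|_F^2$. The second follows from unitary invariance and the bound $\Pr[\sigma_r\le t]\le rt^2$ for an $r\times r$ Gaussian matrix [10].

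## 3 Three Subroutines: Filtering, Extraction and Cluster Deflation

**Filtering.** Let $m=\lceil30/\delta\rceil$ and $f(w)=\sum_{j=1}^mw^{j-1}/j!$, a truncation of $(e^w-1)/w$.

**Lemma 3.1.** *If $|w|\le1$, then $|f(w)|\ge1/4$. If $|w|\le5/\delta$ and $\operatorname{Re}w\le1$, then $|wf(w)|\le4$.*

*Proof.* In the first case $|f(w)-1|\le e-2$. In the second case $wf(w)$ differs from $e^w-1$ by at most $\sum_{j>m}(e|w|/j)^j\le2^{-m}$. □

Let $\Theta$ be the set of points of $\delta(\mathbb Z+\mathrm i\mathbb Z)$ of modulus at most 3. For $\theta\in\Theta$ and $r\ge\delta$, define
$$p_{\theta,r}(z)=f\big(\overline{u(\theta)}(z-\theta)/r\big)^L .$$
We evaluate these polynomials only at points with $|z|\le2$, so the argument of $f$ always has modulus at most $5/\delta$.

**Extraction.** Suppose a subspace nearly contains an eigenvector. The compression to that subspace may still be very ill-conditioned, so ordinary Ritz values need not be accurate. A random test space avoids this.

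> **Algorithm 1** $\texttt{Extract}(M,S)$, where $S$ has orthonormal columns
>
> 1. Draw a Gaussian matrix $\Gamma$ of the same shape as $S$.
> 2. For each eigenvalue $z$ of $(\Gamma^*S)^{-1}\Gamma^*MS$, take a unit eigenvector $c$ and set $x=Sc$.
> 3. Report the pairs $(z,x)$ with $\|Mx-zx\|\le\xi$.

**Theorem 3.2** (`Extract`)**.** *Let $M=V\Lambda V^{-1}$ be $\kappa$-separated, with $\|M\|\le2$.*

*(a) For each reported pair $(z,x)$ there is a unique $i$ with $|z-\lambda_i|\le\kappa\xi$. Moreover, $\|V^{-1}x-ae_i\|\le2\kappa\xi$ for some scalar with $|a|\ge1/(2\kappa)$. We say that the pair belongs to $\lambda_i$.*

*(b) Suppose a unit vector in the range of $S$ is within $\xi^2$ of a unit eigenvector for $\lambda_i$. Then, with probability at least $1-2\kappa^{-2}$, a pair belonging to $\lambda_i$ is reported.*

The proof is in Appendix A.

**Cluster deflation.** The next lemma plays the role that eigenvalue interlacing plays in LazySVD. It reduces the deflation of a crowd to one $k$-SVD, and it assumes nothing about the norm or the eigenvectors of $N$.

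**Lemma 3.3** (cluster lemma)**.** *Let $N$ be square, and let $S$ have $k$ orthonormal columns with $\|N^LS\|\le\xi\le1$. Let $Q$ consist of the top $k$ left singular vectors of $[S,NS,\dots,N^{L-1}S]$. In an orthonormal basis that begins with $Q$, write $N=\begin{pmatrix}N_{11}&N_{12}\\N_{21}&N_{22}\end{pmatrix}$. Then:*

*(a) $\|N_{21}\|\le\sqrt2$;*

*(b) every eigenvalue of $N_{11}$ has modulus at most $\sqrt2$;*

*(c) every eigenvalue $\mu$ of $N_{22}$ with $|\mu|\ge1$ satisfies $\sigma_{\min}(N-\mu I)\le\xi$.*

*Proof.* The matrix $P=\sum_{t=0}^{L-1}N^tS(N^tS)^*$ satisfies
$$NPN^*=P-SS^*+N^LS(N^LS)^*\preceq P+\xi^2I .$$
In our basis $P=\operatorname{diag}(P_1,P_2)$. Since $P\succeq SS^*$, there is $s\ge1$ with $P_1\succeq sI$ and $P_2\preceq sI$. The two diagonal blocks of the inequality give
$$N_{11}P_1N_{11}^*\preceq2P_1,\qquad N_{21}P_1N_{21}^*+N_{22}P_2N_{22}^*\preceq P_2+\xi^2I .$$
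The first says $\|P_1^{-1/2}N_{11}P_1^{1/2}\|\le\sqrt2$, which proves (b). The second implies $sN_{21}N_{21}^*\preceq2sI$, which proves (a).

For (c), let $y^*N_{22}=\mu y^*$ with $\|y\|=1$. The second inequality gives
$$\|y^*N_{21}\|^2+|\mu|^2y^*P_2y\le y^*P_2y+\xi^2 .$$
Hence $(0,y^*)(N-\mu I)=(y^*N_{21},0)$ has norm at most $\xi$. □

## 4 Main Algorithm and Theorems

`CrowdSchur` makes two block Krylov runs. The first locks the eigenpairs that can be resolved. The second finds a crowd among the remaining eigenvalues.

> **Algorithm 2** $\texttt{CrowdSchur}(A,k,\varepsilon,\eta)$
>
> 1. Set $M=A+\frac\eta4G$, with $G$ as in Theorem 2.1.
> 2. Draw an $n\times3k$ Gaussian matrix $\Omega$. For each $\theta\in\Theta$, run $\texttt{Extract}\big(M,\operatorname{orth}(p_{\theta,\delta}(M)\Omega)\big)$.
> 3. Discard duplicates, meaning pairs whose values are within $1/(2\kappa)$ of a pair already kept. *Lock* the $k$ remaining pairs of highest score, or all of them if there are fewer. Put their vectors in $X$ and their values in a diagonal matrix $Z$.
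> 4. Set $Q_1=\operatorname{orth}(X)$ and $M_1=M-(MX-XZ)X^+$. Let $D$ be the compression of $M$ to $Q_1^\perp$.
> 5. Draw a Gaussian matrix $\Omega'$ with $k$ columns in $Q_1^\perp$. For each $\theta\in\Theta$, let $S_\theta=\operatorname{orth}(p_{\theta,64\delta}(D)\Omega')$ and $N_\theta=(D-\theta I)/\Delta$. Say that $\theta$ *passes* if $S_\theta$ has $k$ columns and $\|N_\theta^LS_\theta\|\le\xi$.
> 6. If no point passes, let $Q_2$ be empty. Otherwise take a passing $\theta$ of highest score, and let $Q_2$ be the basis that Lemma 3.3 gives for $(N_\theta,S_\theta)$.
> 7. Compute a Schur form $WT'W^*$ of $H=[Q_1,Q_2]^*M_1[Q_1,Q_2]$, sorted by decreasing score.
> 8. Let $Q$ be the first $k$ columns of $[Q_1,Q_2]W$. Let $T$ be the leading $k\times k$ block of $T'$, with each diagonal entry $t$ replaced by $t+5\Delta\,u(t)$. Return $(Q,T)$.

### 4.1 Our Core Theorems

**Theorem 4.1** (approximation)**.** *Let $\|A\|\le1$. With probability $1-O(1/n)$, we have $\|M-A\|\le\eta$ and the output of* `CrowdSchur` *satisfies all of the following.*

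*(a) Backward guarantee: $(Q,T)$ is an $\varepsilon$-approximate $k$-Schur decomposition of $A$.*

*(b) Eigenvalue guarantee: there are distinct indices $\pi(1),\dots,\pi(k)$ with $|T_{ii}-\lambda_{\pi(i)}(M)|\le0.9\,\varepsilon$.*

*(c) Score guarantee: $\varphi(T_{ii})\ge\varphi(\lambda_i(M))+\varepsilon/5$ for all $i\le k$.*

We explain the ideas in Section 4.3 and give the proof in Appendices B and C.

**Theorem 4.2** (running time)**.** `CrowdSchur` *uses $O(k\log(n/\eta)/\varepsilon)$ products with $A$ and $\widetilde O(nk^2/\varepsilon^2+nk/\varepsilon^3)$ further operations, where $\widetilde O$ hides powers of $\log(n/\eta)$.*

*Proof.* Compute $M^t\Omega$ and $D^t\Omega'$ once, for all $t\le(m+1)L$. This takes $O(kmL)$ products with $M$. Every matrix needed in Steps 2 and 5, including $MS$ and $N_\theta^LS_\theta$, is a linear combination of these blocks multiplied on the right by a small matrix. Thus each of the $O(\varepsilon^{-2})$ grid points costs $\widetilde O(nk/\varepsilon+nk^2)$ operations and no new products; the coefficients come from fast polynomial arithmetic. The remaining steps take $O(kL)$ products and $\widetilde O(nk^2)$ operations.

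We never form $G$. We maintain an orthonormal basis of the vectors to which it has been applied, and draw an independent Gaussian image for each new basis vector. This reproduces its distribution exactly at total cost $O(n(kmL)^2)$. □

### 4.2 Our Main Results for $k$-Schur

The following corollaries are proved in Appendix C.1. In each of them $\|A\|\le1$.

**Corollary 4.3** (gap-free $k$-Schur)**.** *An $\varepsilon$-approximate $k$-Schur decomposition of any matrix can be computed, with probability $1-O(1/n)$, from $O(k\log(n/\varepsilon)/\varepsilon)$ products. The total time is*
$$\widetilde O\Big(\frac{k\,\mathsf{nnz}(A)}{\varepsilon}+\frac{nk^2}{\varepsilon^2}+\frac{nk}{\varepsilon^3}\Big).$$

**Corollary 4.4** (forward error)**.** *Suppose $A$ has an eigenvector matrix of condition number at most a given $\kappa_V$. With $O(k\log(n\kappa_V/\varepsilon)/\varepsilon)$ products, the output of Corollary 4.3 can also be made to satisfy, for distinct indices $\pi(i)$,*
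$$|T_{ii}-\lambda_{\pi(i)}(A)|\le\varepsilon\quad\text{and}\quad\varphi(\lambda_i(A))\le\varphi(T_{ii})\le\varphi(\lambda_i(A))+\varepsilon\qquad(i\le k).$$

For a defective matrix, one might worry that the perturbation hides an unstable eigenvalue. Choosing its magnitude at random prevents this.

**Corollary 4.5** (one-sided forward error for all matrices)**.** *Fix $j\le k$ and $\alpha\in(0,1)$. With $O\big(\frac k\varepsilon(\log n+\frac1\alpha\log\frac2\varepsilon)\big)$ products and probability $1-\alpha-O(1/n)$, one can compute an $\varepsilon$-approximate $k$-Schur decomposition that satisfies*
$$\sum_{i\le j}\varphi(T_{ii})\ge\sum_{i\le j}\varphi(\lambda_i(A)).$$

### 4.3 High-Level Ideas Behind Our Theorems

**Why plain deflation fails.** Let $J$ be the $\ell\times\ell$ shift, with $Je_1=0$ and $Je_{i+1}=e_i$. All its eigenvalues are zero. The vector $v=e_1+\varepsilon e_\ell$ has residual $\varepsilon$ and is $\varepsilon$-close to a true eigenvector. Yet the compression of $J$ to $v^\perp$ has eigenvalues satisfying $\mu^{\ell-1}=-\varepsilon/(1+\varepsilon^2)$. For $\ell\approx\log_2(1/\varepsilon)$ they have modulus about $1/2$. So deflating a good approximate eigenvector can create eigenvalues far larger than the one removed.

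**Resolved eigenvalues.** After regularization, deflation is safe if the residual is $1/\mathsf{poly}(\kappa)$. A filter centered near a top-$k$ eigenvalue suppresses by $2^{-L}$ every eigenvalue that is neither higher in the list nor nearby. If at most $2k$ eigenvalues are nearby, a block of $3k$ vectors can cancel all the unsuppressed competitors exactly. We then obtain the eigenvector to the required precision, although its gap may be far smaller than $\varepsilon$.

**Crowded eigenvalues.** Otherwise, a wider filter gives $k$ vectors that are almost annihilated by $N_\theta^L$. Their span need not be nearly invariant, and Lemma 3.3 replaces it by one that is. The new residual is of order $\Delta$, which would be unsafe for an arbitrary subspace. However, part (c) of the lemma shows that outside the crowd's own disc, deflating this particular subspace affects the eigenvalues like a perturbation of size $\xi\Delta$. A regularized matrix tolerates that.

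## 5 A Matching Lower Bound

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following holds for every score $\varphi$, every $k\ge1$, every $\varepsilon\le c$, and every $n\ge(k/\varepsilon)^C$. Suppose a randomized algorithm accesses $A$ through adaptively chosen products with $A$ and $A^*$, and returns an $\varepsilon$-approximate $k$-Schur decomposition with probability at least $2/3$ whenever $\|A\|\le1$. Then it makes at least $ck\log n/\varepsilon$ products in the worst case.*

The proof, in Appendix D, turns the kernel of a random matrix with condition number $O(1/\varepsilon)$ into a leading invariant subspace. It then bounds the progress of an arbitrary adaptive algorithm by the determinant of a triangular matrix.

# Appendix

## A Proof Details for Theorem 3.2: Extraction

(a) Let $c=V^{-1}x$. Then $\|c\|\ge1/\kappa$ and $\|(\Lambda-zI)c\|\le\xi$, so some $\lambda_i$ is within $\kappa\xi$ of $z$. All other eigenvalues are at distance at least $1/(2\kappa)$ from $z$. Therefore $\|c-c_ie_i\|\le2\kappa\xi$, and $|c_i|\ge1/(2\kappa)$.

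(b) Write $\lambda=\lambda_i$. Let $v$ be the unit eigenvector, and let $y$ be the unit vector in the range of $S$ with $\|y-v\|\le\xi^2$. The algorithm finds the roots of $\det(\Gamma^*(M-zI)S)$ and corresponding null vectors. A unitary change of basis within the range of $S$ does not affect this, so assume $S=[y,S']$.

We first show that $K=[y,(M-\lambda I)S']$ satisfies $\sigma_{\min}(K)\gtrsim1$. Let $\Pi$ be the spectral projector of $\lambda$, so that $\|\Pi\|,\|I-\Pi\|\le\kappa$. For $w\perp y$ we have $|v^*w|\le\xi^2\|w\|$, and hence
$$\|(M-\lambda I)w\|\ge\kappa^{-2}\|(I-\Pi)w\|\ge\kappa^{-2}\operatorname{dist}(w,\mathbb Cv)\ge\tfrac12\kappa^{-2}\|w\|.$$
Applying $\Pi$ and $I-\Pi$ shows that $\|av+(M-\lambda I)w\|\gtrsim|a|+\|w\|$. Replacing $v$ by $y$ changes the left side by at most $\xi^2|a|$, which proves the claim.

By Fact 2.2, with probability at least $1-2\kappa^{-2}$ the left inverse $K^\sharp=(\Gamma^*K)^{-1}\Gamma^*$ of $K$ has norm $\lesssim1$. Put $\rho=K^\sharp(M-\lambda I)y$ and $B=K^\sharp S'$. Then $\|B\|\lesssim1$, and $\|\rho\|\le\beta$ for some $0<\beta\lesssim\xi^2$. Splitting off the first row and column gives
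$$K^\sharp\big(M-(\lambda+\zeta)I\big)S=\begin{pmatrix}\rho_1-\zeta&-\zeta B_1\\\rho_2&I-\zeta B_2\end{pmatrix}.$$
For $|\zeta|\le2\beta$, the lower right block has an inverse of norm at most 2. Its Schur complement is
$$g(\zeta)=-\zeta+\rho_1+\zeta B_1(I-\zeta B_2)^{-1}\rho_2 .$$
On the circle $|\zeta|=2\beta$ we have $|g(\zeta)+\zeta|\le\beta+4\|B\|\beta^2<|\zeta|$. By Rouché's theorem, $g$ has a zero inside the circle.

At that zero the null space is spanned by $(1,-(I-\zeta B_2)^{-1}\rho_2)$. The corresponding vector $x$ is therefore within $O(\beta)$ of a unimodular multiple of $y$. Its residual is $\lesssim\xi^2$, so the pair is reported, and it belongs to $\lambda$. □

## B Lemmas Needed for Proving Our Main Theorem

In Appendices B and C we fix $M=V\Lambda V^{-1}$ that is $\kappa$-separated with $\|M-A\|\le\eta$, and write $\lambda_i=\lambda_i(M)$. For $i\le k$, fix $\theta_i\in\Theta$ within $\delta$ of $\lambda_i$. Call $i$ *crowded* if more than $2k$ eigenvalues lie within $32\delta$ of $\theta_i$.

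### B.1 Resolved or Crowded

**Lemma B.1.** *If $i\le k$ is not crowded, then with probability at least $1-4\kappa^{-2}$, Step 2 reports a pair belonging to $\lambda_i$.*

*Proof.* Let $p=p_{\theta_i,\delta}$. Let $\mathcal I$ consist of $1,\dots,i$ and the indices of the eigenvalues within $32\delta$ of $\theta_i$. Then $|\mathcal I|\le3k$.

For $j\notin\mathcal I$, the point $w=\overline{u(\theta_i)}(\lambda_j-\theta_i)/\delta$ has $|w|>32$. It also has $\operatorname{Re}w\le1$, by (2.1) and $\varphi(\lambda_j)\le\varphi(\lambda_i)\le\varphi(\theta_i)+\delta$. Lemma 3.1 gives $|p(\lambda_j)|\le8^{-L}$, whereas $|p(\lambda_i)|\ge4^{-L}$.

Apply Fact 2.2 to the rows of $V^{-1}$ indexed by $\mathcal I$. It yields a vector $c$ with $\|c\|\lesssim1$ such that $V^{-1}\Omega c$ agrees with $e_i$ on $\mathcal I$. Consequently
$$\big\|p(M)\Omega c/p(\lambda_i)-Ve_i\big\|\lesssim2^{-L}\le\xi^3 .$$
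Since $\|Ve_i\|\ge1$, Theorem 3.2(b) applies after normalization. □

### B.2 Locking

By Theorem 3.2(a), two reported pairs are duplicates exactly when they belong to the same eigenvalue. Call $i$ *locked* if a locked pair belongs to $\lambda_i$.

**Lemma B.2.** *We have $M_1X=XZ$ and $\|M_1-M\|\le\delta$. The eigenvalues of $M_1$ can be labeled $\lambda_i'$ with $|\lambda_i'-\lambda_i|\le\delta$, so that those with locked indices are the diagonal entries of $Z$ and the others are the eigenvalues of $D$. Moreover, $D$ has an eigenvector matrix of condition number at most $2\kappa$.*

*Proof.* By Theorem 3.2(a), $V^{-1}X$ is within $2\kappa\xi\sqrt k$ of a matrix with orthogonal columns of length at least $1/(2\kappa)$. Thus $\sigma_{\min}(X)\ge1/(4\kappa)$. It follows that $M_1X=XZ$ and $\|M_1-M\|\lesssim\xi$. Also, $M_1$ and $M$ agree on $Q_1^\perp$.

Write $M_1=V(\Lambda+F)V^{-1}$, where $\|F\|\lesssim\xi$. The Gershgorin discs of $\Lambda+F$ are disjoint, so there is exactly one eigenvalue $\lambda_i'$ near each $\lambda_i$, with $|\lambda_i'-\lambda_i|\lesssim\xi$. A unit eigenvector $c$ for $\lambda_i'$ satisfies $\|(\Lambda-\lambda_i'I)c\|\le\|F\|$. After a choice of phase, $\|c-e_i\|\lesssim\xi$. Hence $M_1$ has an eigenvector matrix $V_1$ of condition number at most $2\kappa$. A locked value belonging to $\lambda_i$ is an eigenvalue of $M_1$ within $\kappa\xi$ of $\lambda_i$, so it equals $\lambda_i'$.

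The rows of $V_1^{-1}$ with unlocked indices annihilate $X$. They therefore form a complete set of left eigenvectors of $D$. The singular values of this submatrix lie between the extreme singular values of $V_1^{-1}$. □

### B.3 Detecting a Crowd

**Lemma B.3.** *Condition on Steps 1–4 and fix $\theta\in\Theta$.*

*(a) If $\theta$ passes, then $D$ has at least $k$ eigenvalues within $\Delta$ of $\theta$.*

*(b) Suppose every eigenvalue of $D$ has score at most $\varphi(\theta)+64\delta$, and at least $k$ of them lie within $64\delta$ of $\theta$. Then $\theta$ passes with probability at least $1-2\kappa^{-2}$.*

*Proof.* (a) Otherwise, by counting dimensions, the range of $S_\theta$ contains a unit vector $x$ in the span of the eigenvectors whose eigenvalues are farther than $\Delta$ from $\theta$. Then $\|N_\theta^Lx\|\ge1/(2\kappa)>\xi$, a contradiction.

(b) Let $Y=p_{\theta,64\delta}(D)\Omega'$. The filter has modulus at least $4^{-L}$ at $k$ eigenvalues of $D$. Applying Fact 2.2 to their left eigenvectors gives $\sigma_k(Y)\gtrsim4^{-L}$.

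For every eigenvalue $z$ of $D$, the point $w=\overline{u(\theta)}(z-\theta)/(64\delta)$ has real part at most 1. Hence
$$\Big|\frac{z-\theta}{\Delta}f(w)\Big|=\frac{|wf(w)|}{32}\le\frac18 ,$$
and so $\|N_\theta^LY\|\lesssim8^{-L}$. Therefore $\|N_\theta^LS_\theta\|\le\|N_\theta^LY\|/\sigma_k(Y)\lesssim2^{-L}\le\xi^3$. □

## C Proof Details for Theorem 4.1: Our Main Theorem

We use Lemma B.1 at most $k$ times and Lemma B.3(b) once. Together with Theorem 2.1, the failure probability is $O(1/n)$. Assume that none of these events fails.

Let $s\le k+1$ be the first unlocked index, and put $r=\varphi(\lambda_s)$. By Lemma B.2,
$$\text{every eigenvalue of }D\text{ has score at most }r+\delta.\tag{C.1}$$

**Step 1: an exact invariant subspace.** If $Q_2$ is empty, put $M_2=M_1$ and $D_{22}=D$. Otherwise, in an orthonormal basis beginning with $Q_1,Q_2$,
$$M_1=\begin{pmatrix}Q_1^*M_1Q_1&*&*\\0&D_{11}&D_{12}\\0&D_{21}&D_{22}\end{pmatrix},$$
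and we obtain $M_2$ by replacing $D_{21}$ with zero. Lemma 3.3(a) gives $\|M_2-M_1\|\le2\Delta$.

In both cases the range of $[Q_1,Q_2]$ is invariant under $M_2$, which acts on it as $H$. Call the eigenvalues of $H$ the *candidates*. They consist of the locked values and, if $Q_2$ is nonempty, $k$ values within $2\Delta$ of the selected point $\theta$, by Lemma 3.3(b).

**Step 2: the other eigenvalues have score at most $r+\delta+2\Delta$.** By (C.1), it suffices to show that each eigenvalue $\mu$ of $D_{22}$ is within $2\Delta$ of an eigenvalue of $D$. This is immediate if $Q_2$ is empty. Otherwise there are two cases.

- If $|\mu-\theta|<\Delta$, the claim follows from Lemma B.3(a).
- If $|\mu-\theta|\ge\Delta$, Lemma 3.3(c) gives $\sigma_{\min}(D-\mu I)\le\Delta\xi$. By the Bauer–Fike theorem, $\mu$ is within $2\kappa\Delta\xi\le2\Delta$ of an eigenvalue of $D$.

**Step 3: at least $k$ candidates have score at least $r-\delta-2\Delta$.** If $s=k+1$, the indices $1,\dots,k$ are locked and their values suffice. If a pair belonging to $\lambda_s$ was reported, then the copy kept after removing duplicates was passed over in favor of $k$ values of at least its score. These again suffice.

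In the remaining case, Lemma B.1 shows that $s$ is crowded. At most $k$ indices are locked, so at least $k$ eigenvalues of $D$ lie within $33\delta$ of $\theta_s$. By (C.1), all eigenvalues of $D$ have score at most $\varphi(\theta_s)+2\delta$. Thus $\theta_s$ passes, by Lemma B.3(b). The selected point then has score at least $r-\delta$, and the $k$ eigenvalues of $D_{11}$ prove the claim.

**Step 4: the guarantees.** Let $T_0$ be the leading $k\times k$ block of $T'$, so that $M_2Q=QT_0$. Define
$$\widetilde A=M_2+Q(T-T_0)Q^* .$$
Then $\widetilde AQ=QT$, and $\|\widetilde A-A\|\le\eta+\delta+2\Delta+5\Delta\le\varepsilon$. The other eigenvalues of $\widetilde A$ are the discarded candidates and the eigenvalues of $D_{22}$.

By (2.1), passing from $T_0$ to $T$ raises each diagonal score by exactly $5\Delta$. The diagonal remains sorted, it outscores the discarded candidates, and by Step 3,
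$$\varphi(T_{kk})\ge r+3\Delta-\delta\ge r+\delta+2\Delta.\tag{C.2}$$
Together with Step 2, this proves (a).

For (b), match each locked value with the eigenvalue to which it belongs. By Lemma B.3(a), the eigenvalues of $D_{11}$ can be matched with distinct unlocked eigenvalues of $M$, at distance at most $3\Delta+\delta$. The final shift adds $5\Delta$, so the total is at most $9\Delta$.

For (c), if $i\ge s$ use (C.2). If $i<s$, then $1,\dots,i$ are all locked, so $\varphi(T_{ii})\ge\varphi(\lambda_i)-\delta+5\Delta$. □

### C.1 Proofs of Corollaries 4.3, 4.4 and 4.5

*Proof of Corollary 4.3.* Take $\eta=\varepsilon/10$ in Theorems 4.1 and 4.2. □

*Proof of Corollary 4.4.* Take $\eta=\varepsilon/(20n\kappa_V)$. Along the segment from $A$ to $M$, the Bauer–Fike theorem confines all eigenvalues to the discs of radius $\kappa_V\eta$ about the eigenvalues of $A$. Each connected component of their union has diameter at most $\varepsilon/10$. By continuity, the spectra of $A$ and $M$ can be matched within $\varepsilon/10$, and so can their sorted scores.

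Theorem 4.1(b) now gives the matching, and Theorem 4.1(c) gives the lower bound on $\varphi(T_{ii})$. The upper bound holds because $T_{11},\dots,T_{ii}$ are matched with $i$ eigenvalues of $A$ of score at least $\varphi(T_{ii})-\varepsilon$. □

*Proof of Corollary 4.5.* Let $J=\lceil3\ln(30/\varepsilon)/\alpha\rceil$. Draw $\ell$ uniformly from $\{1,\dots,J\}$ and take $\eta=2^{-\ell}\varepsilon/10$. Multiplying $G$ by an independent uniform phase does not change its law. We may therefore fix $G$ with $\|G\|\le4$ and write $M=A+\zeta G$, where $\zeta$ is uniform on the circle of radius $\eta/4$. Put
$$\psi(\zeta)=\frac1j\sum_{i\le j}\varphi(\lambda_i(A+\zeta G)).$$
By Theorem 4.1(c), it suffices to prove $\Pr[\psi(\zeta)<\psi(0)-\Delta]\le\alpha$.

The function $\psi$ is continuous and subharmonic (compare [21]). Indeed, away from finitely many points the eigenvalues are locally holomorphic in $\zeta$, so $\psi$ is locally a supremum of harmonic functions. The exceptional points are removable by continuity.

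Define $h(t)=\max_{|\zeta|\le t}\psi(\zeta)-\psi(0)+\Delta$. For the radii in question, $\Delta\le h(t)\le3$. On the disc of radius $t$, the function $g=\max_{|\zeta|\le t}\psi-\psi$ is nonnegative and superharmonic. It takes the value $h(t)-h(t/2)$ at a point of modulus at most $t/2$, where the Poisson kernel is at least $1/3$. Hence the mean of $g$ over the circle of radius $t$ is at most $3(h(t)-h(t/2))$.

On that circle the bad event is $g>h(t)$. By Markov's inequality, its probability is at most
$$3\,\frac{h(t)-h(t/2)}{h(t)}\le3\ln\frac{h(t)}{h(t/2)} .$$
Averaging over the $J$ dyadic radii, the sum telescopes to at most $3\ln(3/\Delta)/J\le\alpha$. □

## D Proof Details for Our Lower Bound

The notation of this appendix is independent of Appendices A–C.

### D.1 Finding a Planted Kernel

Let $0<\gamma\le1/4$, let $d\ge(k/\gamma)^{C'}$ for a large absolute constant $C'$, and put $d'=\lceil(1+\gamma)^2d\rceil$. Let $U$ be a uniformly random $k$-dimensional subspace of $\mathbb R^d$. Let $B=G(I-P_U)$, where $G\in\mathbb R^{d'\times d}$ has independent $N(0,1/d)$ entries and $P$ denotes orthogonal projection.

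The singular values of a real standard Gaussian $a\times b$ matrix with $a\ge b$ lie within $\sqrt b+x$ of $\sqrt a$, except with probability $2e^{-x^2/2}$ [7]. Thus, with probability at least $0.99$,
$$\ker B=U\quad\text{and the nonzero singular values of }B\text{ lie in }[\gamma/2,3].\tag{D.1}$$

An algorithm may make *right queries* $v\mapsto Bv$ and *left queries* $y\mapsto B^\top y$. Its *explored space* $E\subseteq\mathbb R^d$ is the span of its right queries and of the answers to its left queries.

**Lemma D.1.** *Consider a deterministic algorithm making $t\le k\ln d/(50\gamma)$ queries. The probability that every unit vector of $U$ is within $1/2$ of its final explored space is at most $1/10$.*

*Proof.* We may assume that the left queries $Y=[y_1,y_2,\dots]$ are orthonormal. Write $Z=B^\top Y=[z_1,z_2,\dots]$, and let $E^+=E+U$ at each moment. We build two families of orthonormal vectors.

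- When a right query leaves $E$, append its normalized component orthogonal to $E$ to a matrix $F$.
- When a left query is made, append the normalized component $q_j$ of $z_j$ orthogonal to $E^+$ to a matrix $Q$.

The final explored space is spanned by $F$ and $Z$. The square matrix $R=Q^\top Z$ is upper triangular. We show that $R$ has few small singular values, and that success requires $k$ of them. Our assumption on $d$ ensures that $(t+k)^2\le d$ and that $t/\sqrt d$ is an arbitrarily small multiple of $\gamma$.

*Step 1: new directions barely meet $U$.* Given the transcript, the law of $(U,B)$ is invariant under $(U,B)\mapsto(OU,BO^\top)$ for every orthogonal $O$ that fixes $E$ pointwise. This follows by induction on the queries. The answer $Bv$ is unchanged by maps fixing $v$. The answer $B^\top y$ transforms by $O$, so conditioning on it preserves invariance under its stabilizer.

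Thus $E^+\cap E^\perp$ is a uniformly oriented subspace of $E^\perp$ of dimension at most $k$. Let $\zeta^2=\sum_f\|P_{E^+}f\|^2$, summed over the columns $f$ of $F$, with $E^+$ taken just before $f$ is created. Then $\mathbb E\zeta^2\le tk/(d-t)$. With probability at least $0.99$,
$$14\zeta\le\gamma d^{-1/4}.\tag{D.2}$$
When $f$ is created, $E^+$ contains $U$ and all earlier $q_j$, and all later $q_j$ are orthogonal to $f$. Hence $\|P_UF\|\le\zeta$ and $\|Q^\top F\|\le\zeta$.

*Step 2: the structure of $R$.* Condition on $U$. Project the right queries onto $U^\perp$ and orthonormalize them in order, skipping dependent ones, to obtain $W=[w_1,w_2,\dots]$. Given the past, the block of $B$ orthogonal to the earlier $y_j$ on the left, and to $U$ and the earlier $w_i$ on the right, still has independent $N(0,1/d)$ entries.

Let $a_i$ be the component of $Bw_i$ orthogonal to the earlier left queries. Let $b_j$ be the component of $z_j$ orthogonal to the earlier $w_i$. Given the past, each is a Gaussian vector with covariance $I/d$ on its available subspace. Collect them in matrices $\mathbf a$ and $\mathbf b$.

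If $w_i$ precedes $y_j$, then $w_i^\top z_j=a_i^\top y_j$. If it follows $y_j$, then $a_i^\top y_j=0$. Therefore
$$Z=\mathbf b+W\mathbf a^\top Y,\qquad R-I=(Q^\top\mathbf b-I)+Q^\top W\mathbf a^\top Y.$$

The matrix $Q^\top\mathbf b$ is upper triangular and has the same diagonal as $R$. Its entries above the diagonal are conditionally centered Gaussians of variance at most $1/d$. Its diagonal entries are conditionally distributed as $\chi_\nu/\sqrt d$ with $d-k-t\le\nu\le d$. Likewise, the off-diagonal entries of $\mathbf a^\top\mathbf a$ have second moment at most $d'/d^2$, and its diagonal entries are conditionally $\chi^2_\nu/d$ with $d'-t\le\nu\le d'$. It follows that
$$\mathbb E\|Q^\top\mathbf b-I\|_F^2+\mathbb E\big\|\mathbf a^\top\mathbf a-\tfrac{d'}dI\big\|_F^2=O(t^2/d).$$
By Markov's inequality, with probability at least $0.99$,
$$\|R-I\|\le1+2\gamma\qquad\text{and}\qquad R_{jj}\ge1/2\ \text{ for all }j.\tag{D.3}$$

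*Step 3: few small singular values.* Assume (D.1)–(D.3). Expanding $(R-I)^\top(R-I)\preceq(1+2\gamma)^2I$ gives $R+R^\top\succeq-5\gamma I$. Hence
$$(R+6\gamma I)^\top(R+6\gamma I)\succeq R^\top R+\gamma^2I .$$
Take determinants and use that $R$ is triangular:
$$\prod_i\Big(1+\frac{\gamma^2}{\sigma_i(R)^2}\Big)\le\prod_j\Big(1+\frac{6\gamma}{R_{jj}}\Big)^2\le e^{24\gamma t}.\tag{D.4}$$

*Step 4: success forces $k$ small singular values.* Suppose that every unit $u\in U$ is within $1/2$ of the final $E$. Write $P_Eu=Fc+Zh$, with $c$ and $h$ depending linearly on $u$. Since $u$ is orthogonal to the columns of $Z$,
$$3/4\le u^\top P_Eu=u^\top Fc\le\zeta\|c\| .$$
In particular $\|c\|\ge2$. Therefore
$$\|Rh\|=\|Q^\top P_Eu-Q^\top Fc\|\le1+\zeta\|c\|\le\tfrac73\zeta\|c\|,\qquad3\|h\|\ge\|Zh\|\ge\|c\|-1\ge\tfrac12\|c\| .$$
So $u\mapsto h$ is injective, and $\|Rh\|\le14\zeta\|h\|$ on its $k$-dimensional image. Thus $R$ has $k$ singular values of size at most $14\zeta$. By (D.2) and (D.4), $d^{k/2}\le e^{24\gamma t}$, which contradicts the bound on $t$. □

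### D.2 Proof of Theorem 5.1

Multiplying the instance by an element of $\mathcal U$, we may assume $1\in\mathcal U$. Then $\operatorname{Re}z\le\varphi(z)\le|z|$. Put $\tau=300\varepsilon$, $\gamma=12\tau$ and $d=\lfloor n/3\rfloor$. Draw $B$ as above and set $K=B/3$. Under (D.1), the nonzero singular values of $K$ lie in $[2\tau,1]$. Define
$$A_0=\begin{pmatrix}(1+\tau)I-K^\top K&-K^\top\\K&(1-\tau)I-KK^\top\end{pmatrix},$$
padded with zeros to size $n$. The input is $A=A_0/3$. A complex product with $A$ or $A^*$ costs at most eight real queries to $B$ or $B^\top$.

*The spectrum.* The SVD of $K$ splits $A_0$ orthogonally into the block $(1+\tau)I$ on $U$, scalar blocks $1-\tau$ and $0$, and blocks
$$(1-s^2)I+J_s,\qquad J_s=\begin{pmatrix}\tau&-s\\s&-\tau\end{pmatrix},\qquad2\tau\le s\le1.$$
In particular $\|A\|\le1$. With $\omega=\sqrt{s^2-\tau^2}$, such a block has eigenvalues $1-s^2\pm\mathrm i\omega$, of squared modulus $1-s^2+s^4-\tau^2\le1$. Its spectral projectors $\frac12(I\pm J_s/(\mathrm i\omega))$ have norm at most $(1+\sqrt3)/2$. So on $U^\perp$ the resolvent of $A_0$ has norm at most $3/(|z|-1)$ for $|z|>1$. Consequently
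$$\|(zI-A_0)^{-1}\|\le6/\tau\qquad\text{if }|z|\ge1+\tau/2\text{ and }|z-1-\tau|\ge\tau/4 .$$

*A correct output reveals $U$.* Let $(Q,T)$ be a $k$-Schur decomposition of $\widetilde A$, where $\|3\widetilde A-A_0\|\le3\varepsilon=\tau/100$. Then $3\widetilde A$ has no eigenvalue in the region above. Let $\widetilde\Pi$ be its spectral projector for the disc $|z-1-\tau|<\tau/4$. Integrating the resolvent identity around that disc gives
$$\|\widetilde\Pi-P_U\|\le\frac\tau4\cdot\frac{(6/\tau)^2(\tau/100)}{1-0.06}<0.1 .$$
Hence exactly $k$ eigenvalues of $3\widetilde A$ lie in the disc. Their scores exceed $1+3\tau/4$, and all other scores are below $1+\tau/2$. Thus $Q$ spans the range of $\widetilde\Pi$, and every unit vector of $U$ is within $0.1$ of that range.

*Conclusion.* Suppose the algorithm makes at most $q$ products. Simulate it, and then make $2k$ more right queries: the real and imaginary parts of the first $d$ coordinates of the columns of $Q$. With probability at least $2/3-0.01$, every unit vector of $U$ is now within $0.1$ of the explored space. Fix the algorithm's randomness so that this probability bound still holds. Lemma D.1 gives
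$$8q+2k>\frac{k\ln d}{50\gamma},$$
and therefore $q=\Omega(k\log n/\varepsilon)$. □
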